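\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm}

\newcommand{\sinnamon}{\textsc{Sinnamon}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Error Distribution of the Sinnamon Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \sinnamon{} sketch of Bruch, Nardini, Ingber, and Liberty compresses a sparse vector by sending each coordinate to $h$ of $m$ cells and keeping the extreme values in every cell. The main theorem of their analysis is a formula, for large $m$, for the distribution of the decoding error. Its derivation passes through three approximations, none of them quantified. We give a short, complete proof that needs just one: inclusion--exclusion for the true probability matches the binomial expansion of the formula term by term. The formula is accurate to within $2^h h^2/m$, for every dimension, sparsity profile, and value distribution. We also revisit their statement that the inner product error is asymptotically normal, which was argued as if coordinate errors were independent. We show that it needs two further conditions, and prove it under those conditions without assuming independence.
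\end{abstract}

\maketitle

\section{Introduction}
\label{section:introduction}

In Maximum Inner Product Search, a system is given a query $q \in \mathbb{R}^n$ and must return the documents $x$ of a collection for which $\langle q, x \rangle$ is largest. When memory is scarce, it may keep only a sketch of each document and rank by a reconstruction $\tilde{x}$. The quality of its answers then depends on the error
\begin{equation}
    \langle q, \tilde{x} - x \rangle = \sum_{i} q_i (\tilde{x}_i - x_i).
    \label{equation:error}
\end{equation}

For sparse real vectors, Bruch et al.~\cite{sinnamon} proposed a sketch called \sinnamon{}. It maps every active coordinate to $h$ random cells out of $m$, records the maximum in each cell, and decodes a coordinate as the minimum over its cells. Their main theorem concerns a single term of Equation~(\ref{equation:error}). Suppose coordinate $j$ is active with probability $p_j$ and values have cumulative distribution function (CDF) $\Phi$. Then, for large $m$, the overestimate $\overline{Z}_i$ of an active coordinate satisfies
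\begin{equation}
    \Prob[\overline{Z}_i \leq \delta] \approx 1 - \int \Big[ 1 - e^{-\frac{h}{m} (1 - \Phi(\alpha + \delta)) \sum_{j \neq i} p_j} \Big]^h d\Phi(\alpha).
    \label{equation:claim}
\end{equation}
This is their Theorem~5.4, and the case $\delta = 0$ is their Theorem~5.2.

The derivation in~\cite{sinnamon} works with one cell at a time. It replaces $(1 - 1/m)^m$ with $e^{-1}$, replaces the random number of competing coordinates with its mean, and raises the outcome to the power $h$ as though the cells were independent. Completing that argument calls for a concentration bound on the number of competitors and a bound on the dependence between cells.

We show that both can be avoided. The probability that a \emph{set} of cells receives no competitor is exactly a product over coordinates, and inclusion--exclusion expresses the probability of error through these products. All that remains is to compare a product with an exponential. This proves Equation~(\ref{equation:claim}) for all $\delta \geq 0$ at once, with an explicit error and no added hypothesis. A change of variable then replaces the Gaussian integrals of~\cite[Appendix~A]{sinnamon}.

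Bruch et al.\ also state that the whole sum in Equation~(\ref{equation:error}), once standardized, approaches a normal distribution as the query grows~\cite[Theorem~5.8]{sinnamon}. Read as a limit theorem, that statement is false without further conditions. We prove a corrected version. That proof is longer than theirs, because it supplies the step that they explicitly assume.

Section~\ref{section:related-work} discusses earlier work and Section~\ref{section:sketch} recalls the sketch. Section~\ref{section:analysis} contains the proofs, first for one coordinate and then for the inner product, and Section~\ref{section:discussion} concludes.

\section{Related Work}
\label{section:related-work}

The closest work is~\cite{sinnamon}, to which the probabilistic model, Equation~(\ref{equation:claim}), and the normal approximation are due. The analysis reappears in Bruch's monograph~\cite[Section~10.3]{foundations}. We know of no earlier complete proof of either result in this model.

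The upper half of the sketch is a \emph{compact approximator} in the sense of Boldi and Vigna~\cite{boldi}, who introduced that structure as a generalization of the Bloom filter~\cite{bloom}. They observed that a value is overestimated precisely when each of its cells receives a larger value, and our proof starts from the same observation. Their computation is for a fixed vector and also multiplies the probabilities of the individual cells.

For Bloom filters, Bose et al.~\cite{bose} and Christensen et al.~\cite{christensen} showed that this multiplication is inexact, and gave corrected analyses for a set of fixed size. We do not use their results. Our tool is the textbook treatment of empty cells by inclusion--exclusion~\cite[Chapter~IV]{feller}. What we add is that it absorbs the randomness of the vector at no extra cost.

Our treatment of the inner product adapts known techniques too. Peeling off one summand at a time from a characteristic function follows Newman~\cite{newman}. Exchanging two independent copies on a random set is familiar from disagreement percolation~\cite{vandenberg}. Barbour, Ross, and Wen~\cite{barbour} resample neighborhoods to study local statistics of sparse random graphs, and a recent covariance bound~\cite[Lemma~4.1]{matching} uses, as we do, short paths in the union of two copies.

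\section{The \sinnamon{} Sketch}
\label{section:sketch}

Fix mappings $\pi_1, \ldots, \pi_h: [n] \rightarrow [m]$ and call $\pi_1(j), \ldots, \pi_h(j)$ the \emph{cells} of coordinate $j$. For a sparse vector $x$, the upper-bound sketch and the decoded value of an active coordinate $i$ are
\begin{equation*}
    u_k = \max \{ x_j \;|\; j \text{ is active and } k \text{ is a cell of } j \},
    \qquad
    \overline{x}_i = \min_{1 \leq o \leq h} u_{\pi_o(i)}.
\end{equation*}
Interchanging $\max$ and $\min$ gives the lower-bound sketch and its decoded value $\underline{x}_i$. Because $x_i$ takes part in each of its own cells, $\underline{x}_i \leq x_i \leq \overline{x}_i$.

Given a query $q$, an active coordinate is reconstructed as $\tilde{x}_i = \overline{x}_i$ if $q_i > 0$ and as $\tilde{x}_i = \underline{x}_i$ otherwise. Inactive coordinates are reconstructed as $0$. Every term in Equation~(\ref{equation:error}) is therefore non-negative, which is~\cite[Theorem~5.1]{sinnamon}.

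\section{Analysis}
\label{section:analysis}

We now make the vector and the mappings random, and ask how the error of one coordinate is distributed and how these errors add up.

\subsection{Notation and Probabilistic Model}

We use the model of~\cite{sinnamon}. Coordinate $j$ has a \emph{record}
\begin{equation*}
    W_j = (A_j, V_j, \pi_1(j), \ldots, \pi_h(j)).
\end{equation*}
The bit $A_j$ is $1$ with probability $p_j$, in which case $j$ is active. The value $V_j$ has CDF $\Phi$, and each cell is uniform on $[m]$. All of these variables are independent. The document is $X = (A_j V_j)_{j \in [n]}$, and $\psi_d = \sum_j p_j$ is its expected number of active coordinates. For an active $i$ we write $\overline{Z}_i = \overline{X}_i - X_i$. Finally, $V$ and $V'$ denote two independent draws from $\Phi$.

\subsection{Sketching Error}

The following is the main theorem. It makes no assumption on $n$, $m$, $h$, the $p_j$, or $\Phi$.

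\begin{theorem}[Error of the Upper-Bound Sketch]
    \label{theorem:main}
    Let coordinate $i$ be active and put $\beta = \frac{h}{m} \sum_{j \neq i} p_j$. For every $\delta \geq 0$,
    \begin{equation}
        \left| \Prob[\overline{Z}_i > \delta] - \int \big[ 1 - e^{-\beta (1 - \Phi(\alpha + \delta))} \big]^h d\Phi(\alpha) \right| \leq \frac{2^h h^2}{m}.
        \label{equation:main}
    \end{equation}
\end{theorem}

The lower-bound sketch is covered by applying the theorem to $-X$.

\begin{proof}
We may assume $m > h^2$, since the bound is trivial otherwise. Condition on $X_i = \alpha$ and on the cells of $i$. Suppose these cells are distinct, which fails with probability at most $h^2/m$.

Call $j \neq i$ a \emph{competitor} if it is active and $V_j > \alpha + \delta$. This has probability $r_j = p_j (1 - \Phi(\alpha + \delta))$. Put $\lambda = \frac{h}{m} \sum_{j \neq i} r_j$. The records are independent, so $s$ given cells receive no competitor with probability exactly
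\begin{equation*}
    a_s = \prod_{j \neq i} (1 - r_j \theta_s), \qquad \text{where } \theta_s = 1 - (1 - s/m)^h.
\end{equation*}
Now $\overline{Z}_i > \delta$ if and only if every cell of $i$ receives a competitor. Inclusion--exclusion and the binomial theorem give, respectively,
\begin{equation}
    \Prob[\overline{Z}_i > \delta \;|\; \alpha, \text{cells}] = \sum_{s=0}^h (-1)^s \binom{h}{s} a_s,
    \qquad
    (1 - e^{-\lambda})^h = \sum_{s=0}^h (-1)^s \binom{h}{s} e^{-s\lambda}.
    \label{equation:expansions}
\end{equation}

To compare terms, let $x = sh/m < 1$, so that $x \sum_{j \neq i} r_j = s\lambda$ and $x(1 - x) \leq \theta_s \leq x$. Applying $e^{-y/(1-y)} \leq 1 - y \leq e^{-y}$ to each $y = r_j \theta_s \leq x$ yields
\begin{equation*}
    e^{-s\lambda/(1 - x)} \leq a_s \leq e^{-s\lambda (1 - x)}.
\end{equation*}
Thus each of $a_s$ and $e^{-s\lambda}$ is at most the $(1-x)$th power of the other. By the AM--GM inequality, $v^{1-x} \leq (1 - x)v + x \leq v + x$ for $v \geq 0$, so $|a_s - e^{-s\lambda}| \leq sh/m$.

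The two sums in Equation~(\ref{equation:expansions}) therefore differ by at most $\sum_s \binom{h}{s} sh/m = 2^{h-1} h^2/m$. Add $h^2/m$ for repeated cells and integrate over $\alpha$.
\end{proof}

The approximation has to be understood additively. For instance, if $n = h = 2$, $p_1 = p_2 = 1$, $\delta = 0$, and $\Phi$ is continuous, the true probability is asymptotic to $2/m^2$ and the integral to $4/(3m^2)$.

Bruch et al.\ evaluate the integral at $\delta = 0$ for Gaussian values~\cite[Corollary~5.3]{sinnamon}. Their expression in fact holds for every continuous distribution.

\begin{corollary}
    If $\Phi$ is continuous and $\beta > 0$, then $\Prob[\overline{X}_i > X_i]$ is within $2^h h^2/m$ of
    \begin{equation*}
        \int_0^1 (1 - e^{-\beta u})^h du = 1 + \sum_{k=1}^h \binom{h}{k} (-1)^k \frac{1 - e^{-k\beta}}{k\beta}.
    \end{equation*}
\end{corollary}
\begin{proof}
The variable $1 - \Phi(V)$ is uniform on $[0, 1]$. Expand the power and integrate.
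\end{proof}

This explains why the uniform and Gaussian rows of~\cite[Table~1]{sinnamon} coincide. The formula for the expected error~\cite[Lemma~5.5]{sinnamon} follows as well.

\begin{corollary}
    Fix $h$ and a distribution $\Phi$ with finite mean. If $m \rightarrow \infty$ with $\beta$ bounded, then for an active $i$,
    \begin{equation*}
        \Ex[\overline{Z}_i] = \int_0^\infty \int \big[ 1 - e^{-\beta (1 - \Phi(\alpha + \delta))} \big]^h d\Phi(\alpha) \, d\delta + o(1).
    \end{equation*}
\end{corollary}
\begin{proof}
Both terms on the left of Equation~(\ref{equation:main}) are at most $\beta \, \Prob[V' - V > \delta]$: the first by a union bound on one cell, the second because $(1 - e^{-\lambda})^h \leq \lambda$. Integrate over $\delta$ and apply dominated convergence to their difference.
\end{proof}

\subsection{Inner Product Error}

We turn from one coordinate to the sum in Equation~(\ref{equation:error}). Fix a query $q$ with $\psi_q$ non-zero entries, and let $Z_i = \tilde{X}_i - X_i$, which is $0$ when $i$ is inactive. Assume that $\Phi$ has a finite third absolute moment and that $\sigma^2 = \sum_i q_i^2 \Var[Z_i]$ is positive. The standardized error is\footnote{The centering term is printed as $\sum_i p_i \Ex[Z_i] q_i$ in~\cite[Theorem~5.8]{sinnamon}. It agrees with ours, and with the proof given there, when that expectation is conditioned on $i$ being active.}
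\begin{equation*}
    Z = \frac{1}{\sigma} \sum_i q_i (Z_i - \Ex[Z_i]).
\end{equation*}
Let $Z^\circ$ be the same expression with the $Z_i$ replaced by independent variables that have the same marginal distributions. The argument in~\cite{sinnamon} is really about $Z^\circ$. The next result bounds the cost of that substitution.

\begin{theorem}[Inner Product Error]
    \label{theorem:inner-product}
    Let $\tau^2 = \Ex[(V - V')^2]$ and $\Lambda = 8h^2 \psi_d/m$, and define
    \begin{equation*}
        D = \frac{16 h^2 \tau^2 (2 + \Lambda)^2}{m \sigma^2} \Big( \sum_i p_i |q_i| \Big)^2,
        \qquad
        L = \frac{1}{\sigma^3} \sum_i |q_i|^3 \, \Ex \big| Z_i - \Ex[Z_i] \big|^3.
    \end{equation*}
    Then $| \Ex[e^{\mathrm{i} t Z}] - \Ex[e^{\mathrm{i} t Z^\circ}] | \leq D t^2$ for all real $t$. Consequently, $Z$ tends to the standard normal distribution along every sequence of instances with $D \rightarrow 0$ and $L \rightarrow 0$.
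\end{theorem}

\begin{proof}
Scale $q$ so that $\sigma = 1$. Let $W^*$ be an independent copy of $W = (W_j)_{j \in [n]}$. Call $j$ \emph{present} if it is active in either copy. For distinct present coordinates, write $j \sim k$ if one of the $2h$ cells of $(W_j, W_j^*)$ is also a cell of $(W_k, W_k^*)$, and let $d_j$ be the degree of $j$ in this graph. With $\varepsilon = 4h^2/m$, a union bound gives
\begin{equation}
    \Prob[j \sim k \;|\; W_j, W_j^*] \leq 2 p_k \varepsilon, \qquad \text{where } \sum_k 2 p_k \varepsilon = \Lambda.
    \label{equation:edge}
\end{equation}

\emph{Exchanging a neighborhood.} Fix $i$, and let $N$ consist of $i$ and its neighbors. Exchange $W_k$ with $W_k^*$ for all $k \in N$, turning $(W, W^*)$ into $(W', W'')$. An exchange on a fixed set $J$ preserves the joint distribution and the graph, hence also the event $N = J$. Summing over $J$ shows that $W'$ and $W''$ are again independent, each distributed as $W$.

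The error at a coordinate is determined by its own record and those of its neighbors. So the error at $i$ computed from $W''$ equals $Z_i$, and $Z_i$ is independent of $W'$. For the same reason, the error $Z_j'$ at $j \neq i$ computed from $W'$ equals $Z_j$, unless $i \sim j$ or $i \sim k \sim j$ for some $k$.

\emph{Counting paths.} Condition on all activity bits and cells of both copies. This fixes the graph and leaves the values independent. As $|Z_j|$ is at most the largest $|V_k - V_j|$ over $k \sim j$, its conditional second moment is at most $\tau^2 d_j$, and likewise for $Z_j'$. By Cauchy--Schwarz, the conditional mean of $|Z_i| |Z_j - Z_j'|$ is at most $2\tau^2 \sqrt{d_i d_j} \leq \tau^2 (d_i + d_j)$.

By Equation~(\ref{equation:edge}), the probabilities of the possible paths $i \sim j$ and $i \sim k \sim j$ sum to at most $4 p_i p_j \varepsilon (1 + \Lambda)$. Given both records of each vertex on such a path, $d_i$ and $d_j$ each have mean at most $2 + \Lambda$. Hence
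\begin{equation}
    \Ex \big[ |Z_i| |Z_j - Z_j'| \big] \leq 8 \tau^2 \varepsilon (2 + \Lambda)^2 p_i p_j.
    \label{equation:pair}
\end{equation}

\emph{Telescoping.} Let $T = \sum_{j < i} q_j Z_j$ and $T' = \sum_{j < i} q_j Z_j'$. Since $T'$ is distributed as $T$ and is independent of $Z_i$,
\begin{align*}
    \big| \Ex[e^{\mathrm{i} t (T + q_i Z_i)}] - \Ex[e^{\mathrm{i} t T}] \, \Ex[e^{\mathrm{i} t q_i Z_i}] \big|
    &= \big| \Ex \big[ (e^{\mathrm{i} t q_i Z_i} - 1)(e^{\mathrm{i} t T} - e^{\mathrm{i} t T'}) \big] \big| \\
    &\leq t^2 \sum_{j < i} |q_i q_j| \, \Ex \big[ |Z_i| |Z_j - Z_j'| \big].
\end{align*}
Sum over $i$, using Equation~(\ref{equation:pair}) and $\sum_{j < i} p_i p_j |q_i q_j| \leq \frac{1}{2} (\sum_i p_i |q_i|)^2$. This shows that $\Ex[e^{\mathrm{i} t \sum_i q_i Z_i}]$ is within $D t^2$ of $\prod_i \Ex[e^{\mathrm{i} t q_i Z_i}]$. Centering multiplies both by the same number of modulus one, which proves the inequality.

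Lyapunov's theorem~\cite[Theorem~27.3]{billingsley} states that a unit-variance sum of independent centered variables tends to the standard normal distribution if the sum of their third absolute moments tends to $0$. It applies to $Z^\circ$ when $L \rightarrow 0$. Convergence to a distribution is equivalent to pointwise convergence to its characteristic function~\cite[Theorem~26.3]{billingsley}, so $Z$ has the same limit when $D \rightarrow 0$.
\end{proof}

The sketches in~\cite{sinnamon} have size proportional to $\psi_d$. In that regime the conditions can be read off from the query and the $p_i$.

\begin{corollary}
    \label{corollary:normal}
    Fix $h$ and a non-degenerate $\Phi$ with finite third absolute moment. Consider instances in which $\psi_d/m$ stays between two positive constants. Then $Z$ tends to the standard normal distribution provided that
    \begin{equation*}
        \textup{(A)} \quad \max_i q_i^2 = o\Big( \sum_i p_i q_i^2 \Big),
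        \qquad\qquad
        \textup{(B)} \quad \nu := \sum_{i:\, q_i \neq 0} p_i = o(m).
    \end{equation*}
\end{corollary}

The routine verification is in Appendix~\ref{appendix:corollary}. Condition~(A) asks that the score be spread over many coordinates. When all $p_i$ are equal, Condition~(B) says $\psi_q = o(n)$, which is the sparsity of the query already assumed in~\cite{sinnamon}. Appendix~\ref{appendix:examples} shows that neither condition can be dropped, even when $\psi_q \rightarrow \infty$.

\section{Discussion and Conclusion}
\label{section:discussion}

The cells of a \sinnamon{} sketch are dependent, but the coordinates that fill them are not. By factoring over coordinates, we reduced the main theorem of~\cite{sinnamon} to a comparison of two alternating sums. The independence of the records also accounts for the normal limit of the inner product error, in the regime of Corollary~\ref{corollary:normal}.

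We did not optimize constants, and our bounds say little about sketches with only a few dozen cells. As in~\cite{sinnamon}, our probabilities also average over the mappings. A deployed index draws its mappings once, so it would be useful to know when the same conclusions hold for a typical fixed draw.

\appendix

\section{Proof of Corollary~\ref{corollary:normal}}
\label{appendix:corollary}

Write $\rho^2 = \sum_i p_i q_i^2$. Since $\rho^2 \leq \nu \max_i q_i^2$, Condition~(A) gives $\nu \rightarrow \infty$, and then (B) gives $m \rightarrow \infty$. Eventually, the parameter $\beta$ of Theorem~\ref{theorem:main} lies in a fixed interval $[b, B] \subset (0, \infty)$ for every $i$.

Choose $\delta > 0$ with $\Prob[V' > V + \delta] > 0$. For an active $i$, Theorem~\ref{theorem:main} gives
\begin{align*}
    \Prob[\overline{Z}_i > \delta] &\geq \int \big[ 1 - e^{-b (1 - \Phi(\alpha + \delta))} \big]^h d\Phi(\alpha) - o(1), \\
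    \Prob[\overline{Z}_i = 0] &\geq 1 - (1 - e^{-B})^h - o(1).
\end{align*}
These probabilities, and their counterparts for the lower-bound sketch, eventually exceed a constant $c > 0$. Hence $\Var[Z_i] \geq p_i \Var[Z_i \;|\; i \text{ active}] \geq p_i c^2 \delta^2$, and $\sigma \geq c \delta \rho$.

Next, $|Z_i|$ is at most the largest $|V_k - V_i|$ over the active $k \neq i$ that have $\pi_1(i)$ among their cells. So $\Ex|Z_i|^3 \leq p_i B \, \Ex|V - V'|^3$, and centering increases this by a factor of at most $8$. It follows that $L = O(\max_i |q_i| / \rho)$, which tends to $0$ by (A).

Finally, $\Lambda$ is bounded and $(\sum_i p_i |q_i|)^2 \leq \nu \rho^2$ by Cauchy--Schwarz. Thus $D = O(\nu/m)$, which tends to $0$ by (B), and Theorem~\ref{theorem:inner-product} applies. \qed

\section{Counterexamples Without Conditions (A) and (B)}
\label{appendix:examples}

\emph{Without (A).} Take $n = m^2$ and $p_i = 1/m$, so that $\psi_d = m$. Let $q$ be the indicator of $m$ coordinates. Then $\nu = 1$ and (B) holds. With probability $(1 - 1/m)^m \rightarrow 1/e$, no query coordinate is active. So $Z$ has an atom of mass at least $1/e - o(1)$ and cannot tend to a normal distribution.

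\smallskip
\noindent\emph{Without (B).} Take $h = 1$ and values uniform on $\{1, 2\}$. Let $p_i = 1$ for $i \leq m$ and $p_i = 0$ otherwise, with $n \geq m$ arbitrary. Let $q$ be the indicator of the first $\nu = \lfloor \gamma m \rfloor$ coordinates, for a fixed $0 < \gamma \leq 1$. Then $\psi_d = m$ and (A) holds.

For $i \leq \nu$, the error $Z_i$ is the indicator that $i$ has value $1$ and shares its cell with a coordinate of value $2$. Put $a = (1 - \frac{1}{2m})^{m-2}$ and $b = (1 - \frac{1}{m})^{m-2}$. Distinguishing whether coordinates $1$ and $2$ share a cell,
\begin{equation*}
    2\,\Ex[Z_1] = 1 - a + \frac{a}{2m},
    \qquad
    4\,\Ex[Z_1 Z_2] = \frac{1 - a}{m} + \Big( 1 - \frac{1}{m} \Big)(1 - 2a + b).
\end{equation*}
Therefore
\begin{equation*}
    4 \Cov[Z_1, Z_2] = -\Big( 1 - \frac{1}{m} \Big)(a^2 - b) - \frac{a^2}{4m^2} = -\frac{1 + o(1)}{4em},
\end{equation*}
while $4\Var[Z_1] \rightarrow 1 - 1/e$. By symmetry,
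\begin{equation*}
    \Ex[Z^2] = 1 + (\nu - 1) \frac{\Cov[Z_1, Z_2]}{\Var[Z_1]} \longrightarrow 1 - \frac{\gamma}{4(e - 1)} < 1.
\end{equation*}
A standard normal limit would force $\liminf \Ex[Z^2] \geq 1$ by Fatou's lemma. So $o(m)$ in Condition~(B) cannot be relaxed to any fixed positive fraction of $m$.

\end{document}
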